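\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\w}{\mathbf{w}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Fair Cost Sharing for Renewable Energy Aggregation:\\ With a Bonus for Surplus, the Efficiency Loss Need Not\\ Grow with the Number of Suppliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renewable suppliers in an aggregate choose their forward contracts separately and share one imbalance cost. We ask how much expected profit they must lose at a pure Nash equilibrium if the sharing mechanism uses only their realized deviations and does not depend on the supply distribution. The suppliers are risk-neutral price takers with a common prior and capacities at most $\kappa$. For markets that pay a bonus for surplus, we give a closed-form mechanism that is budget balanced, ex-post individually rational, free of exploitation, anonymous and monotone. It has a pure equilibrium for every joint supply distribution. At every pure equilibrium the whole aggregate loses at most $4\Delta\kappa$, where $\Delta$ is the distance from the forward price to the nearer imbalance price. The bound does not depend on the number of suppliers. It is optimal up to a universal constant, because a loss of this order is unavoidable already with two suppliers. Without a bonus, monotonicity requires a larger surplus to be charged at least as much as a smaller one. The best possible guarantee for up to $n$ suppliers is then of order $n\Delta\kappa$.
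\end{abstract}

\section{Introduction}
A wind or solar producer who sells in a forward market pays for the difference between her contract and her output. Producers can lower this cost by forming an aggregate, in which the surplus of one member covers the shortfall of another. The manager of the aggregate rarely knows the joint distribution of the outputs. In the standard arrangement, therefore, each member names a contract, the manager submits the sum, and the realized imbalance cost is divided by a rule fixed in advance. The rule should be fair, the game it induces should have an equilibrium, and the equilibrium should preserve the gain from aggregation. This paper determines, up to universal constants, how far these three goals are compatible.

\subsection{Literature Review}
The optimal contract of an aggregate is a quantile of its total output \cite{Bitar}. When the distribution is known, the optimal profit has a core allocation \cite{Baeyens}, and one is available in closed form \cite{Zhao}. Nayyar \emph{et al.} \cite{Nayyar} introduced the contract game. Lin and Bitar \cite{Lin} studied proportional sharing of shortfall penalties, and its efficiency loss, when surplus is not rewarded. Harirchi, Vincent and Yang \cite{HVY} added a bonus for surplus, adapted the axioms to it, and proposed a proportional mechanism. They left the efficiency of its equilibria open. We use their model.

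The closest result to ours is due to Khazaei and Zhao \cite{KZ}, who settle every deviation at the marginal imbalance price of the aggregate. This rule is related to the dual allocations of inventory theory \cite{ABZ}. Assuming a joint density, they show that a pure equilibrium is efficient whenever it exists. They prove existence when no supplier's expected output, conditional on the total, grows faster than the total. The game is not concave, and without this condition it may have no pure equilibrium. Eriksen and Kazempour \cite{EK} recently compared this rule with five others, in a model where the members do not bid strategically.

In two-location inventory models, transfer prices tuned to the distribution can restore efficiency \cite{RKP}, though not always \cite{HDK}. Our mechanisms may not be tuned in this way.

\subsection{Contributions and Outline}
Our main contribution is a mechanism that matches shortfalls and surpluses proportionally, as in \cite{HVY}, and gives each matched pair its own price. It keeps every payoff concave, yet it agrees with marginal pricing unless the net deviation is within a few plant capacities of zero. For every supply distribution a pure equilibrium exists, and the loss at every pure equilibrium is bounded in terms of the prices and the largest capacity alone (Theorem~\ref{thm:upper}). When there is a bonus, the mechanism has all five properties requested in \cite{HVY}. We know of no earlier mechanism with these properties and such a guarantee.

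We then prove two lower bounds, neither of which assumes continuity or convexity of the mechanism. Under budget balance, individual rationality and anonymity, exact efficiency cannot be guaranteed for two suppliers (Theorem~\ref{thm:two}). Without a bonus, the axioms of \cite{HVY} force a worst-case loss that is linear in the number of suppliers (Theorem~\ref{thm:linear}). Together these results give the order of the optimal guarantee (Theorem~\ref{thm:main}).

Two general ideas are borrowed. Pricing a trade from the data of other traders is familiar from double auctions \cite{McAfee}. Proving inefficiency of equilibria by counting equations in a generic game goes back to Dubey \cite{Dubey}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:mech} the mechanism. Section~\ref{sec:game} states the equilibrium results, which are proved in the appendices. Sections~\ref{sec:ex} and~\ref{sec:con} contain examples and conclusions.

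\section{Model}\label{sec:model}
\textbf{Notation}: We write $[x]^+=\max\{x,0\}$, and $\mathcal I$ for an indicator. For the profiles $\cc,\w,\dd$, the plain letters $c,w,d$ denote the sums of the entries. We set $0/0=0$.

\subsection{Market Structure}
An aggregate consists of $n$ risk-neutral suppliers with capacities $k_i\in(0,\kappa]$. Trade has two steps.
\begin{itemize}
\item \textit{Ex-ante:} Supplier $i$ chooses a contract $c_i\in[0,k_i]$ and receives $pc_i$. The aggregate commits to deliver $c$.
\item \textit{Ex-post:} The supply profile $\w$ is drawn from a distribution $F$ on $\prod_i[0,k_i]$. The deviation profile is $\dd=\cc-\w$.
\end{itemize}
The suppliers know $F$. It is arbitrary, and in particular may have atoms and any correlation. Shortfalls and surpluses are denoted by
\[
x_i=[d_i]^+,\quad y_i=[-d_i]^+,\quad X=\sum_i x_i,\quad Y=\sum_i y_i,
\]
and we put $M=\max\{X,Y\}$.

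\subsection{System Cost Function}
The system operator charges the aggregate
\[
S(d)=q[d]^+-\lambda[-d]^+=\lambda d+(q-\lambda)[d]^+ .
\]
The market \emph{pays a bonus} if $\lambda>0$. The following assumption, taken from \cite{HVY}, holds throughout.

\begin{assumption}\label{a:price}
The prices are constants with $|\lambda|<p<q$.
\end{assumption}

Define
\[
\gamma=\frac{p-\lambda}{q-\lambda}\in(0,1),\qquad \Delta=\min\{p-\lambda,\;q-p\}.
\]
The expected payoff of the aggregate is
\[
\Pi(c)=pc-\E S(c-w)=\lambda\E w+(q-\lambda)W(c),
\]
where $W(t)=\gamma t-\E[t-w]^+$. The function $W$ is concave, with slopes in $[\gamma-1,\gamma]$. Its maximizers are the $\gamma$-quantiles of $w$, that is, the numbers $c^*$ with
\[
\PP(w<c^*)\le\gamma\le\PP(w\le c^*).
\]
They lie in $[0,\sum_ik_i]$. The \emph{loss} of a profile $\cc$ is $\Pi(c^*)-\Pi(c)$. The profile is \emph{efficient} if its loss is zero.

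\section{Pairwise Proportional Cost Sharing Mechanism}\label{sec:mech}
\begin{definition}
A \emph{mechanism} is a Borel map $\phi:[-\kappa,\kappa]^n\to\R^n$, where $\phi_i(\dd)$ is the charge to supplier $i$. It may depend on the prices and the capacities, but not on $F$. We consider the following properties.
\begin{itemize}
\item[P1)] \textit{Budget balance:} $\sum_i\phi_i(\dd)=S(d)$.
\item[P2)] \textit{Ex-post individual rationality:} $\phi_i(\dd)\le S(d_i)$.
\item[P3)] \textit{No exploitation:} $\phi_i(\dd)=0$ if $d_i=0$.
\item[P4)] \textit{Fairness (anonymity):} permuting the deviations permutes the charges in the same way.
\end{itemize}
\end{definition}

\begin{definition}
A mechanism is \emph{monotone} (P5) if $d_i\ge d_j>0$ implies $\phi_i\ge\phi_j$, and $d_i\le d_j\le0$ implies
\[
\phi_i\le\phi_j\ \text{ when }\lambda>0,\qquad \phi_i\ge\phi_j\ \text{ when }\lambda\le0 .
\]
It is \emph{admissible} if it satisfies P1--P5.
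\end{definition}

\begin{remark}
These are the five properties of \cite{HVY}, two of them in a stronger form. There, P2 is required only when $S(d_i)\ge0$, which makes no difference if $\lambda\le0$. Fairness there asks only for equal charges at equal deviations, which follows from P4. For $\lambda>0$, P5 says that a larger surplus earns at least as large a bonus. This is the condition explained in \cite{HVY} and verified in its Proposition~2, although the inequality is reversed in the printed definition.
\end{remark}

We write every mechanism as
\begin{equation}\label{eq:norm}
\phi_i(\dd)=\lambda d_i+(q-\lambda)\psi_i(\dd).
\end{equation}
Then P1 reads $\sum_i\psi_i=[d]^+$, and P2 reads $\psi_i\le[d_i]^+$. By a change of the energy unit, all proofs may take $\kappa=1$.

\subsection{Choice of Mechanism}
\subsubsection{Candidate 1}
The proportional mechanism of \cite{HVY} is
\begin{equation}\label{eq:HVY}
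\phi_i=q\,x_i(1-Y/M)-\lambda\,y_i(1-X/M).
\end{equation}
It pays nothing for a surplus that covers a net shortfall, although such a surplus saves the aggregate $q$ per unit. We will see that the resulting loss can be linear in $n$.

\subsubsection{Candidate 2}
Marginal pricing \cite{KZ} is $\psi_i=d_i\,\mathcal I_{(d>0)}$ for $d\ne0$. It gives the right incentives away from $d=0$. At $d=0$ the charges jump, and the jump can destroy equilibrium.

\subsubsection{Candidate 3}
Let a supplier $j$ with a surplus cover the amount $x_iy_j/M$ of the shortfall of supplier $i$. In return, $i$ pays $j$ the normalized transfer
\[
\tau_{ij}=\frac{y_j}{M}\,T(x_i,\,d+y_j),
\]
where the function $T$ is called the \emph{tariff}. Its second argument is the net deviation of all suppliers other than $j$. A supplier with a surplus therefore has no influence on her unit prices. The uncovered shortfall is shared proportionally, so that
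\begin{equation}\label{eq:mech}
\psi_i=x_i(1-Y/M)+\sum_j\tau_{ij}-\sum_l\tau_{li}.
\end{equation}
With $h(t)=\min\{1,[t]^+\}$, we use two tariffs:
\begin{align*}
T_1(x,D)&=\min\{x,[D+\kappa]^+\},\\
T_2(x,D)&=\tfrac12\min\{x,[D-2\kappa]^+\}+\tfrac x2\,h\big(\tfrac{D-x}{\kappa}-2\big).
\end{align*}
The resulting \emph{pairwise mechanisms} are denoted by $\phi^{(1)}$ and $\phi^{(2)}$. The first already has a loss independent of $n$. The second is needed only to obtain the right order when $p$ is close to $q$.

\begin{proposition}\label{pro:axioms}
Both pairwise mechanisms are continuous and satisfy P1--P4, and $\psi_i$ always lies between $0$ and $d_i$. If $\lambda>0$, they also satisfy P5.
\end{proposition}
\begin{proof}
On $[0,1]\times\R$, both tariffs are continuous, satisfy $0\le T\le x$, and are nondecreasing in $D$. They are also nondecreasing in $x$. This needs checking only for $T_2$ on $x<D-2$. There $T_2=\frac x2+\frac x2h(D-x-2)$, whose slope is at least $\frac12-\frac x2\ge0$.

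\textit{Budget balance}: The transfers cancel, and $X(1-Y/M)=[d]^+$.

\textit{Individual rationality and no exploitation}: If $d_i\ge0$, then
\begin{equation}\label{eq:short}
\psi_i=x_i(1-Y/M)+\sum_j\frac{y_j}{M}T(x_i,d+y_j),
\end{equation}
which lies in $[0,x_i]$. If $d_i\le0$, then
\begin{equation}\label{eq:long}
-\psi_i=\frac{y_i}{M}\sum_lT(x_l,d+y_i),
\end{equation}
which lies in $[0,y_i]$. These bounds give P2 and P3. They also give continuity at $\dd=\mathbf0$, the only point where $M$ vanishes.

\textit{Fairness}: Formula \eqref{eq:mech} is symmetric in the suppliers.

\textit{Monotonicity}: Within a fixed profile, \eqref{eq:short} is the same nondecreasing function of $x_i$ for all $i$ with $d_i\ge0$. Likewise \eqref{eq:long} is the same nondecreasing function of $y_i$ for all $i$ with $d_i\le0$. For $\lambda>0$, \eqref{eq:norm} then gives P5.
\end{proof}

\begin{proposition}\label{pro:convex}
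Let $[a,b]=[-2\kappa,0]$ for $\phi^{(1)}$ and $[a,b]=[0,4\kappa]$ for $\phi^{(2)}$.
\begin{enumerate}
\item If $d\le a$, then $\psi_i=0$. If $d\ge b$, then $\psi_i=d_i$.
\item With the other deviations fixed, $\psi_i$ is convex in $d_i\in[-\kappa,\kappa]$, with slopes in $[0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $d\le a$, then $M=Y$ and every $T(x_i,d+y_j)$ is zero. If $d\ge b$, then $M=X$ and every $T(x_i,d+y_j)$ equals $x_i$. The first claim follows from \eqref{eq:short} and \eqref{eq:long}.

For the second claim, let $A$ and $B$ be the total shortfall and the total surplus of the suppliers other than $i$, and put $z=A-B$. We use the fact that, for $U>0$ and $V\ge0$, the function
\begin{equation}\label{eq:ration}
t\mapsto\frac{t}{\max\{U,V+t\}}=\min\Big\{\frac tU,\frac{t}{V+t}\Big\}
\end{equation}
is concave and nondecreasing on $t\ge0$.

\textit{a) Surplus, $d_i=-y\le0$.} Here
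\[
\psi_i=-\frac{y}{\max\{A,B+y\}}\sum_{l\ne i}T(x_l,z).
\]
The sum does not depend on $y$, and it vanishes if $A=0$. By \eqref{eq:ration}, $\psi_i$ is convex and nondecreasing in $d_i\in[-1,0]$.

\textit{b) Shortfall, $d_i=x\ge0$.} Put $G_s(x)=x-T(x,s+x)$. For $T_1$ and $T_2$ respectively,
\begin{align*}
G_s(x)&=\min\{x,[-s-1]^+\},\\
G_s(x)&=\tfrac12\min\{x,[2-s]^+\}+\tfrac x2\big(1-h(s-2)\big).
\end{align*}
By \eqref{eq:short},
\[
\psi_i=x-\sum_{j:\,y_j>0}y_j\,\frac{G_{z+y_j}(x)}{\max\{B,A+x\}} .
\]
We show that each fraction is concave and nondecreasing on $[0,1]$. Put $s=z+y_j$. Since $0<y_j\le B$, we have $z<s\le A$. If $G_s$ is linear on $[0,1]$, then \eqref{eq:ration} applies. Two cases remain.
\begin{itemize}
\item $T=T_1$ and $-2<s<-1$. Then $z<-1$, so the denominator is the constant $B$. The numerator is concave and nondecreasing.
\item $T=T_2$ and $1<s<2$. Then $G_s(x)=\min\{x,(x+r)/2\}$ with $r=2-s<1<A$. The fraction is the minimum of
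\[
\frac xB,\quad\frac{x+r}{2B},\quad\frac{x}{x+A},\quad\frac{x+r}{2(x+A)},
\]
and all four are concave and nondecreasing.
\end{itemize}
Hence $\psi_i$ is convex on $[0,1]$, with slopes at most $1$.

\textit{c) The point $d_i=0$.} Let $m(s)=1-G_s'(0+)$. This equals $\mathcal I_{(s\ge-1)}$ for $T_1$, and $\frac12\mathcal I_{(s\ge2)}+\frac12h(s-2)$ for $T_2$. In both cases $m$ is nondecreasing, takes values in $[0,1]$, and satisfies $T(x,s)\le x\,m(s)$. By a), the left slope of $\psi_i$ at zero is at most
\[
\frac{A\,m(z)}{\max\{A,B\}}\le m(z).
\]
By b), the right slope is at least
\[
1-\frac{B\,(1-m(z))}{\max\{A,B\}}\ge m(z).
\]
So $\psi_i$ is convex on $[-1,1]$, and all its slopes lie in $[0,1]$.
\end{proof}

\section{Contract Game and Efficiency of Nash Equilibria}\label{sec:game}
\subsection{Contract Game Formulation}
A mechanism and a distribution define a game with the following elements.
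\begin{itemize}
\item \textit{Players}: the $n$ suppliers.
\item \textit{Strategies}: the contracts $c_i\in[0,k_i]$.
\item \textit{Payoffs}: $\pi_i(\cc)=pc_i-\E\phi_i(\cc-\w)$.
\end{itemize}
By \eqref{eq:norm}, $\pi_i=\lambda\E w_i+(q-\lambda)u_i$, where
\[
u_i(\cc)=\gamma c_i-\E\psi_i(\cc-\w).
\]
Under P1 the $u_i$ add up to $W(c)$. An \emph{equilibrium} always means a pure strategy Nash equilibrium.

\subsection{Existence and Efficiency of Nash Equilibria}
\begin{theorem}\label{thm:upper}
Under Assumption~\ref{a:price}, take any number of suppliers with capacities at most $\kappa$, and any distribution $F$. Each pairwise mechanism has an equilibrium. At every equilibrium, each supplier earns at least as much in expectation as she could by trading alone, and the following hold.
\begin{enumerate}
\item Under $\phi^{(1)}$, some optimal total $c^*$ lies in $[c,c+2\kappa]$, and the loss is at most $2(p-\lambda)\kappa$.
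\item Under $\phi^{(2)}$, some optimal total $c^*$ lies in $[c-4\kappa,c]$, and the loss is at most $4(q-p)\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

More can be said when $w$ has a density. In that case let
\[
\pi_i^*=\E\big[w_i\big(\lambda+(q-\lambda)\mathcal I_{(w<c^*)}\big)\big]
\]
be the competitive payoff of supplier $i$. These payoffs form the core allocation of \cite{Zhao,KZ}.

\begin{corollary}\label{cor:density}
If $w$ has a density bounded by $\bar f$, then every equilibrium of $\phi^{(1)}$ has loss at most $2(q-\lambda)\kappa^2\bar f$, and
\[
|\pi_i-\pi_i^*|\le2(q-\lambda)\kappa k_i\bar f\qquad\text{for all } i.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

A sum of $n$ independent variables with densities bounded by $\mu$ has a density bounded by $\mu\sqrt{2/n}$ \cite{BC}. For such suppliers, with $\mu$, $\kappa$ and the prices fixed, the loss of the whole aggregate is therefore $O(n^{-1/2})$.

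\begin{remark}
Theorem~\ref{thm:upper} extends to uncertain imbalance prices with a common prior, a case raised in \cite{HVY}. Let $\lambda\le q$ be integrable random variables, correlated with $\w$ in any way, with $\E\lambda<p<\E q$. Apply \eqref{eq:norm} at the realized prices. Then
\[
\pi_i=\E[\lambda w_i]+(p-\E\lambda)c_i-\E[(q-\lambda)\psi_i].
\]
Reweighting the probability by $(q-\lambda)/\E[q-\lambda]$ gives, up to additive constants, the game with prices $\E\lambda$ and $\E q$. The proof uses only $0<\gamma<1$, so the bounds hold with these expected prices.
\end{remark}

\subsection{Optimality of the Guarantee}
\begin{theorem}\label{thm:two}
There is a universal constant $\varepsilon_0>0$ with the following property. Under Assumption~\ref{a:price}, take two suppliers of capacity $\kappa$ and any mechanism satisfying P1, P2 and P4. Then for some $F$, no equilibrium has loss less than $\varepsilon_0\Delta\kappa$.
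\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{a:price}, take $n\ge900$ suppliers of capacity $\kappa$. Suppose that either
\begin{enumerate}
\item $\lambda\le0$ and $\phi$ satisfies P1, P2 and P5, or
\item $\lambda>0$ and $\phi$ is the proportional mechanism \eqref{eq:HVY}.
\end{enumerate}
Then for some $F$, no equilibrium has loss less than $n\Delta\kappa/180$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\begin{definition}
The \emph{guarantee} of a mechanism is the supremum of the loss over all distributions and all equilibria. It is $+\infty$ if some distribution has no equilibrium. For each aggregate, take the infimum of the guarantee over admissible mechanisms. Let $L_n$ be the supremum of this value over aggregates of at most $n$ suppliers with capacities at most $\kappa$.
\end{definition}

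\begin{theorem}\label{thm:main}
There is a universal constant $\varepsilon>0$ such that, under Assumption~\ref{a:price} and for all $n\ge2$,
\begin{align*}
\varepsilon\,\Delta\kappa&\le L_n\le4\Delta\kappa&&\text{if }\lambda>0,\\
\varepsilon\,n\Delta\kappa&\le L_n\le n\Delta\kappa&&\text{if }\lambda\le0 .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\begin{remark}
The bonus acts through P5. For $\lambda\le0$, that axiom forbids paying more for a larger surplus, even when the surplus covers a shortfall. The pairwise mechanisms still satisfy P1--P4 and Theorem~\ref{thm:upper} in this case. A large aggregate in a market without a bonus can therefore avoid the linear loss by giving up P5.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}
The first example compares Candidates 1 and 3. The second shows that Theorem~\ref{thm:two} needs anonymity.

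\begin{example}
Take the prices $p=0.5$, $q=1.5$ and $\lambda=0.4$ used in \cite{HVY}, and $100$ suppliers of unit capacity. A uniformly random set of $50$ suppliers produce $1$, and the others produce $0$. The total output is certain, and the optimal payoff is $25$. Trading alone, the suppliers would earn $20$ in total.

Under \eqref{eq:HVY}, suppose that all suppliers but one choose $\bar c=147/197$. Then $d>0$ whatever contract $t$ the remaining supplier chooses. Her payoff is
\[
\frac t2-\frac34\,t\Big(1-\frac{50(1-\bar c)}{t+49\bar c}\Big).
\]
This function is concave and is stationary at $t=\bar c$. So $(\bar c,\dots,\bar c)$ is an equilibrium, and its total payoff is $75/197<0.39$. Under $\phi^{(1)}$, Theorem~\ref{thm:upper} shows that every equilibrium has total payoff at least $24.8$.
\end{example}

\begin{example}
Consider the incremental rule (see \cite{Moulin})
\[
\phi_i=S(d_1+\dots+d_i)-S(d_1+\dots+d_{i-1}).
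\]
Since $S$ is subadditive, it satisfies P1--P3. It makes supplier $i$ maximize the payoff of the sub-aggregate $\{1,\dots,i\}$. If $t$ is a $\gamma$-quantile of $w_1+\dots+w_{i-1}$, then $[t,t+k_i]$ contains a $\gamma$-quantile of $w_1+\dots+w_i$. By induction, equilibria exist and all are efficient. However, the rule charges suppliers with equal deviations differently.
\end{example}

\section{Conclusion}\label{sec:con}
When the market pays a bonus for surplus, an aggregate can satisfy all five cost sharing axioms without knowing the supply distribution, always have a pure equilibrium, and keep its total contract within twice the largest capacity of an optimal one. Up to universal constants, the best guarantee for aggregates of at most $n$ suppliers is $\Delta\kappa$ with a bonus and $n\Delta\kappa$ without one.

Our constant $\varepsilon_0$ comes from a compactness argument and is not explicit. Theorem~\ref{thm:two} concerns two suppliers, and it does not exclude a smaller guarantee for many suppliers of equal capacity. Mixed equilibria, private forecasts and network constraints are not treated here.

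\begin{thebibliography}{99}
\bibitem{Bitar} E. Bitar, R. Rajagopal, P. Khargonekar, K. Poolla and P. Varaiya, ``Bringing wind energy to market,'' \emph{IEEE Trans. Power Syst.}, 27(3), 2012.
\bibitem{Baeyens} E. Baeyens, E. Bitar, P. Khargonekar and K. Poolla, ``Coalitional aggregation of wind power,'' \emph{IEEE Trans. Power Syst.}, 28(4), 2013.
\bibitem{Zhao} Y. Zhao, J. Qin, R. Rajagopal, A. Goldsmith and H. V. Poor, ``Wind aggregation via risky power markets,'' \emph{IEEE Trans. Power Syst.}, 30(3), 2015.
\bibitem{Nayyar} A. Nayyar, K. Poolla and P. Varaiya, ``A statistically robust payment sharing mechanism for an aggregate of renewable energy producers,'' \emph{Proc. European Control Conf.}, 2013.
\bibitem{Lin} W. Lin and E. Bitar, ``Forward electricity markets with uncertain supply: Cost sharing and efficiency loss,'' \emph{Proc. IEEE Conf. Decision and Control}, 2014.
\bibitem{HVY} F. Harirchi, T. Vincent and D. Yang, ``Effect of bonus payments in cost sharing mechanism design for renewable energy aggregation,'' arXiv:1609.07448, 2016.
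\bibitem{KZ} H. Khazaei and Y. Zhao, ``Indirect mechanism design for efficient and stable renewable energy aggregation,'' arXiv:1810.02930, 2018.
\bibitem{ABZ} R. Anupindi, Y. Bassok and E. Zemel, ``A general framework for the study of decentralized distribution systems,'' \emph{Manuf. Serv. Oper. Manag.}, 3(4), 2001.
\bibitem{EK} A. W. Eriksen and J. Kazempour, ``Sharing the gains of aggregation: Cooperative imbalance cost allocation,'' arXiv:2609.39398, 2026.
\bibitem{RKP} N. Rudi, S. Kapur and D. Pyke, ``A two-location inventory model with transshipment and local decision making,'' \emph{Management Science}, 47(12), 2001.
\bibitem{HDK} X. Hu, I. Duenyas and R. Kapuscinski, ``Existence of coordinating transshipment prices in a two-location inventory model,'' \emph{Management Science}, 53(8), 2007.
\bibitem{McAfee} R. P. McAfee, ``A dominant strategy double auction,'' \emph{J. Economic Theory}, 56(2), 1992.
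\bibitem{Dubey} P. Dubey, ``Inefficiency of Nash equilibria,'' \emph{Math. Oper. Res.}, 11(1), 1986.
\bibitem{BC} S. G. Bobkov and G. P. Chistyakov, ``Bounds on the maximum of the density for sums of independent random variables,'' \emph{J. Math. Sci.}, 199, 2014.
\bibitem{Moulin} H. Moulin, ``Incremental cost sharing: Characterization by coalition strategy-proofness,'' \emph{Social Choice and Welfare}, 16, 1999.
\bibitem{FT} D. Fudenberg and J. Tirole, \emph{Game Theory}. MIT Press, 1991.
\end{thebibliography}

\appendices
\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:density}}\label{app:upper}
\subsection{Game theoretic result}
\begin{lemma}[Debreu, Glicksberg, Fan; see \cite{FT}]\label{lem:DGF}
A game with finitely many players has a pure equilibrium if the strategy sets are nonempty compact intervals and each payoff is continuous in the profile and concave in the player's own strategy.
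\end{lemma}

\subsection{Main proof}
By Propositions~\ref{pro:axioms} and~\ref{pro:convex}, $\psi_i$ is bounded, continuous, and convex in $d_i$. Hence $u_i$ is continuous in $\cc$ and concave in $c_i$, and Lemma~\ref{lem:DGF} gives an equilibrium. By P2, any contract earns a supplier at least as much inside the aggregate as outside. Her best response therefore earns at least her stand-alone optimum.

Let $\cc$ be an equilibrium, and let $a\le0\le b$ be as in Proposition~\ref{pro:convex}. We claim that
\begin{equation}\label{eq:sandwich}
\PP(w<c-b)\le\gamma\le\PP(w\le c-a).
\end{equation}

The first inequality is trivial if $c=0$. Otherwise some supplier $i$ can lower her contract by any small $s>0$. This never raises $\psi_i$, and it lowers $\psi_i$ by exactly $s$ when $d-s\ge b$. The change is not profitable, so $\PP(d\ge b+s)\le\gamma$. Letting $s\downarrow0$ gives the inequality.

The second inequality is trivial if $c=\sum_ik_i$. Otherwise some supplier $i$ can raise her contract by any small $s>0$. This raises $\psi_i$ by at most $s$, and leaves it unchanged when $d+s\le a$. Hence $\gamma\le\PP(d>a-s)$, and we again let $s\downarrow0$.

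Let $c^*$ be the least $t\ge c-b$ with $\PP(w\le t)\ge\gamma$. By \eqref{eq:sandwich}, $c^*$ is a $\gamma$-quantile and lies in $[c-b,c-a]$. The slopes of $W$ lie in $[\gamma-1,\gamma]$. Thus $W(c^*)-W(c)$ is at most $2\gamma\kappa$ for $\phi^{(1)}$, and at most $4(1-\gamma)\kappa$ for $\phi^{(2)}$. Multiplying by $q-\lambda$ proves Theorem~\ref{thm:upper}. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:density}}
The derivative $W'$ is $\bar f$-Lipschitz and vanishes at $c^*$. So $W(c^*)-W(c)\le\bar f(2\kappa)^2/2$.

Put $\xi=\mathcal I_{(w<c^*)}$. Since $\E\xi=\gamma$,
\[
\pi_i-\pi_i^*=(q-\lambda)\,\E[\xi d_i-\psi_i].
\]
The integrand vanishes unless $c\le w\le c+2\kappa$, an event of probability at most $2\kappa\bar f$. Both $\xi d_i$ and $\psi_i$ lie between $0$ and $d_i$, so they differ by at most $k_i$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
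\subsection{Reduction to the median}
In both lower bounds all capacities equal $1$. Properties P1 and P2 imply that $\psi$ is bounded and that
\begin{equation}\label{eq:same}
\psi_i=[d_i]^+\quad\text{if all }d_j\ge0\text{ or all }d_j\le0 .
\end{equation}
For a distribution $\nu$ on $[0,1]^n$, the \emph{median game} has payoffs $u_i=c_i/2-\E_\nu\psi_i$. Its loss is measured by $W(t)=t/2-\E_\nu[t-w]^+$.

\begin{lemma}\label{lem:median}
Let $\psi$ be bounded and satisfy P1 and \eqref{eq:same}. For every $\nu$ there is an $F$ whose contract game has the same equilibria as the median game, with all losses multiplied by $2\Delta$.
\end{lemma}
\begin{proof}
Let $\eta=\min\{\gamma,1-\gamma\}$. Let $F$ be $2\eta\nu$, plus mass $\gamma-\eta$ at $(0,\dots,0)$, plus mass $1-\gamma-\eta$ at $(1,\dots,1)$. By \eqref{eq:same},
\[
\gamma c_i-\E_F\psi_i=2\eta\,(c_i/2-\E_\nu\psi_i).
\]
Finally, $2\eta(q-\lambda)=2\Delta$.
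\end{proof}

\subsection{Exact efficiency is impossible}
\begin{lemma}\label{lem:exact}
Let $n=2$, and let $\psi$ satisfy P1, P2 and P4 almost everywhere. Then for some probability density on $[0,1]^2$, the median game has no efficient equilibrium.
\end{lemma}
\begin{proof}
Suppose that every density has an efficient equilibrium. We show that this forces marginal pricing on a large rectangle, and then find a profitable deviation. Extend $\psi$ by zero to $\R^2$, and put $H(\dd)=\mathcal I_{(d>0)}$. Derivatives of $\psi$ are taken in the sense of distributions. For $\cc\in[0,1]^2$ let
\begin{align*}
I(\cc)&=\{i:0<c_i<1\},\\
R(\cc)&=(c_1-1,c_1)\times(c_2-1,c_2).
\end{align*}

\textit{Step 1: A family of densities.} Let $V$ and $Z$ be independent, with a common smooth even density $g$ supported in $[-0.1,0.1]$ and $g(0)>0$. Let $f_0$ be the density of
\[
w_1=\tfrac12+3V+Z,\qquad w_2=\tfrac12-2V-Z .
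\]
It is smooth and supported in $[0.1,0.9]^2$, and $w=1+V$.

Let $\sigma_1,\sigma_2,\dots$ list the standard mollifiers with rational center and radius whose supports lie in $(0,1)^2$. A distribution on $(0,1)^2$ that annihilates every $\sigma_l$ is zero. Fix an integer $m\ge1$, and put
\[
f_{\mathbf t}=f_0+\sum_{l\ge1}t_l\sigma_l ,
\]
where the $t_l$ are independent and uniform on $[0,\,2^{-l}/(m\|\sigma_l\|_{C^2})]$. Then $f_{\mathbf t}$ is a nonnegative $C^2$ function, supported in $[0,1]^2$ and uniformly within $1/m$ of $f_0$.

\textit{Step 2: Counting equations.} For a compactly supported $C^2$ function $f$ and $i=1,2$, define
\begin{align*}
\Gamma_0(\cc;f)&=\int\big(H(\dd)-\tfrac12\big)f(\cc-\dd)\,\mathrm d\dd,\\
\Gamma_i(\cc;f)&=\int\psi_i(\dd)\,(\partial_if)(\cc-\dd)\,\mathrm d\dd-\tfrac12\int f .
\end{align*}
These are linear in $f$ and $C^1$ in $\cc$. Let $\Gamma(\cc;f)$ be the vector of those $\Gamma_i$ with $i\in\{0\}\cup I(\cc)$. If $\cc$ is an efficient equilibrium for the density $f/\int f$, then $\Gamma(\cc;f)=0$. Indeed, $\Gamma_0=0$ says that $c$ is a median of $w$, and the other equations are first-order conditions.

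Call $\cc$ \emph{degenerate} if the vectors $\Gamma(\cc;\sigma_l)$, $l\ge1$, do not span $\R^{1+|I(\cc)|}$. We claim that, almost surely, every solution $\cc$ of $\Gamma(\cc;f_{\mathbf t})=0$ is degenerate.

Fix a relatively open face of the square, of dimension $e\in\{0,1,2\}$, and a set $K$ of $e+1$ indices. Let $O$ be the relatively open subset of the face on which the matrix $A(\cc)$ with columns $\Gamma(\cc;\sigma_l)$, $l\in K$, is invertible. Condition on the $t_l$ with $l\notin K$. For $\cc\in O$, the equation reads
\[
(t_l)_{l\in K}=-A(\cc)^{-1}\,\Gamma\Big(\cc;\,f_0+\sum_{l\notin K}t_l\sigma_l\Big).
\]
The right side is a $C^1$ map from the $e$-dimensional set $O$ into $\R^{e+1}$, so its image has measure zero. The set of $\mathbf t$ that admit a solution in $O$ is $\sigma$-compact in the product topology, hence measurable. By Fubini's theorem it has probability zero. There are countably many choices of the face and of $K$, and the claim follows.

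For each $m$ we thus obtain a probability density $f_m$ with a degenerate efficient equilibrium $\cc^m$, and $f_m\to f_0$ in $L^1$.

\textit{Step 3: Degeneracy forces marginal pricing.} Write $\cc=\cc^m$, $I=I(\cc)$ and $R=R(\cc)$. Degeneracy and the choice of the $\sigma_l$ give numbers $a_0$ and $a_i$, $i\in I$, not all zero, with
\[
a_0(H-\tfrac12)+\sum_{i\in I}a_i(\partial_i\psi_i-\tfrac12)=0\quad\text{on }R .
\]
This is impossible if $I$ is empty. So $R$ contains an open set on which $d_1$ and $d_2$ have the same sign. There $\partial_i\psi_i=H$ by \eqref{eq:same}, which gives $a_0=-\sum_{i\in I}a_i$. With $P_i=\partial_i\psi_i-H$, we obtain
\begin{equation}\label{eq:dep}
\sum_{i\in I}a_iP_i=0\ \text{ on }R,\qquad(a_i)_{i\in I}\ne0 .
\end{equation}
By P1, $P_1=-\partial_1\psi_2$ and $P_2=-\partial_2\psi_1$ on $R$.

Suppose that $I$ has one element, say $I=\{1\}$. Then $\partial_1\psi_2=0$ on $R$, so $\psi_2$ depends only on $d_2$ there. Since $d_1$ takes both signs in $R$, \eqref{eq:same} gives $\psi_2=[d_2]^+$ a.e.\ on $R$. Supplier 2 therefore earns $v(c_2)$, where $v(t)=t/2-\E[t-w_2]^+$. By P2, a contract $t$ would earn her at least $v(t)$. But $c_2\in\{0,1\}$ does not maximize $v$ on $[0,1]$, because $v'(0)=\frac12$ and $v'(1)=-\frac12$. This contradicts equilibrium.

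Hence $I=\{1,2\}$, and $R$ contains an open square $Q$ centered at the origin. By P4, exchanging $d_1$ and $d_2$ exchanges $P_1$ and $P_2$. On $Q$ we therefore have $a_2P_1+a_1P_2=0$ in addition to \eqref{eq:dep}.

If $a_1\ne a_2$, subtraction gives $P_1=P_2$, that is, $(\partial_1+\partial_2)\psi_1=H$ on $Q$. Then $\psi_1-[d]^+/2$ is a function of $d_1-d_2$ on $Q$. By \eqref{eq:same}, this function is $0$ in the negative quadrant and $(d_1-d_2)/2$ in the positive quadrant, which is impossible.

So $a_1=a_2\ne0$, and \eqref{eq:dep} becomes
\[
(\partial_1-\partial_2)\psi_1=H=(\partial_1-\partial_2)(d_1H)\quad\text{on }R .
\]
Thus $\psi_1-d_1H$ is a function of $d_1+d_2$ on $R$. It vanishes where $d_1$ and $d_2$ have the same sign. Every line $d_1+d_2=s\ne0$ that meets $R$ meets this part of $R$ in a segment. Consequently $\psi_1=d_1H$ a.e.\ on $R(\cc^m)$.

\textit{Step 4: A profitable deviation.} Pass to a subsequence along which $\cc^m$ converges, and now let $\cc$ denote the limit. Since $\psi$ is bounded, the payoffs under $f_m$ converge uniformly to those under $f_0$, which are continuous. So $\cc$ is an efficient equilibrium for $f_0$. In particular $c=1$.

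Every point of $R(\cc)$ lies in some $R(\cc^m)$, so $\psi_1=d_1H$ a.e.\ on $R(\cc)$. For $|s|<0.1$, the point $(c_1+s,c_2)-\w$ lies in $R(\cc)$ almost surely under $f_0$. Hence, for feasible $s$ in this range,
\begin{multline*}
u_1(c_1+s,c_2)=\frac{c_1+s}2\\
-\int_{-\infty}^s\big(c_1+s-\tfrac12-3t\big)g(t)\,\mathrm dt .
\end{multline*}
The derivative in $s$ is
\[
\tfrac12-\PP(V<s)+\big(\tfrac12-c_1+2s\big)g(s).
\]
At $s=0$ it equals $(\frac12-c_1)g(0)$. If $c_1\ne\frac12$, a small move toward $\frac12$ is therefore profitable. If $c_1=\frac12$, the derivative is $g(0)s+o(s)$, and a small increase is profitable. In both cases $\cc$ is not an equilibrium, a contradiction.
\end{proof}

\subsection{Main proof}
By Lemma~\ref{lem:median}, it suffices to find $\varepsilon_0>0$ such that every $\psi$ satisfying P1, P2 and P4 has a median game with no equilibrium of loss below $\varepsilon_0$. These conditions on $\psi$ do not involve the prices, so $\varepsilon_0$ will be universal.

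Suppose there is no such constant. Then there are mechanisms $\psi^m$ such that, for every density, the median game of $\psi^m$ has an equilibrium with loss below $1/m$. By P1 and P2, $|\psi_i^m|\le1$. A subsequence therefore converges weak-$*$ in $L^\infty([-1,1]^2)$ to some $\psi$, and $\psi$ satisfies P1, P2 and P4 almost everywhere.

Fix a density $f$. For any convergent sequence $\cc^m\to\cc$, we have $f(\cc^m-\cdot)\to f(\cc-\cdot)$ in $L^1$, and hence
\[
\int\psi_i^m(\dd)f(\cc^m-\dd)\,\mathrm d\dd\to\int\psi_i(\dd)f(\cc-\dd)\,\mathrm d\dd .
\]
Apply this to a convergent subsequence of the equilibria for $f$, and to each fixed unilateral deviation from them. The limit profile is an equilibrium for $\psi$. It is efficient because $W$ is continuous. Since $f$ was arbitrary, this contradicts Lemma~\ref{lem:exact}. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:linear} and~\ref{thm:main}}\label{app:linear}
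\subsection{Proof of Theorem~\ref{thm:linear}}
In both cases $\psi$ is bounded, satisfies P1 and \eqref{eq:same}, and has $\psi_i\le d_i$ when $d_i\ge0$. By Lemma~\ref{lem:median}, it suffices to find a median game in which every equilibrium has loss at least $n/360$.

Let $\w=(1,\dots,1)$ with probability $7/15$. With probability $8/15$, let $\w=\mathbf U$ be uniform on $[0,1]^n$. Then
\[
u_i=c_i/2-\tfrac8{15}\,\E\psi_i(\cc-\mathbf U).
\]

We first show that every equilibrium has $c\ge2n/3$. Suppose not, and let $i$ be a supplier with the smallest contract, $c_i=\alpha<2/3$. Let $e(t)$ be the expectation of $\psi_i$ when $d_i=t$ and $d_j=c_j-U_j$ for $j\ne i$. Then $\E\psi_i(\cc-\mathbf U)=\int_{c_i-1}^{c_i}e(t)\,\mathrm dt$. Raising $c_i$ by a small $s>0$ is not profitable, so
\[
\frac{15}{16}\le\frac1s\int_0^s\big(e(\alpha+t)-e(\alpha-1+t)\big)\,\mathrm dt .
\]
Since $e(\alpha+t)\le\alpha+t$, it follows that
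\begin{equation}\label{eq:foc}
\frac{15}{16}\le\alpha+\limsup_{y\uparrow1-\alpha}\big(-e(-y)\big).
\end{equation}

In case 2, $\phi_i\ge\lambda d_i$ whenever $d_i<0$. Thus $e(-y)\ge0$, and \eqref{eq:foc} contradicts $\alpha<2/3$.

In case 1, consider a profile with $d_i=-y<0$. For each supplier $j$ with $d_j<0$, put $r_j=-\psi_j$. By P1 and P2, $r_j\ge0$ and $\sum_jr_j\le X-[d]^+\le Y$. Let $J=\{j:0<y_j\le y\}$, a set that contains $i$. For $j\in J$, P5 gives
\[
r_i\le r_j+\frac{|\lambda|}{q-\lambda}(y-y_j)\le r_j+\frac{y-y_j}2 .
\]
Averaging over $J$,
\[
r_i\le\frac y2+\frac1{|J|}\Big(Y-\frac12\sum_{j\in J}y_j\Big).
\]
For $j\ne i$, almost surely $y_j<1-\alpha$. As $y\uparrow1-\alpha$, the set $J$ thus eventually consists of all suppliers with a surplus. Call their number $N$. Bounded convergence gives
\[
\limsup_{y\uparrow1-\alpha}\big(-e(-y)\big)\le\frac{1-\alpha}2+\frac12\,\E\frac YN ,
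\]
where $Y$ is evaluated at $y_i=1-\alpha$.

Given the set of suppliers with a surplus, each of their surpluses $y_j$, $j\ne i$, is uniform on $(0,1-c_j)$. Its mean is at most $(1-\alpha)/2$. Hence $\E[Y/N]\le(1-\alpha)(1+\E[1/N])/2$, and \eqref{eq:foc} yields
\begin{equation}\label{eq:contra}
(1-\alpha)\big(1-\E[1/N]\big)\le\tfrac14 .
\end{equation}
On the other hand, $N-1$ is a sum of independent Bernoulli variables with means $1-c_j$, and $\sum_{j\ne i}(1-c_j)>n/3-1\ge4$. Therefore
\[
\E\frac1N=\int_0^1\prod_{j\ne i}\big(1-(1-c_j)s\big)\,\mathrm ds\le\int_0^1\exp(-4s)\,\mathrm ds<\frac14 .
\]
Together with $1-\alpha>1/3$, this contradicts \eqref{eq:contra}.

So $c\ge2n/3$ at every equilibrium. With $U=\sum_jU_j$, we have $W(t)=t/2-\frac8{15}\E[t-U]^+$ on $[0,n]$. Consequently
\begin{align*}
W(c)&\le\frac c2-\frac8{15}\Big(c-\frac n2\Big)\le\frac n4-\frac n{180},\\
W\Big(\frac n2\Big)&=\frac n4-\frac4{15}\,\E\Big|U-\frac n2\Big|\ge\frac n4-\frac{\sqrt n}{12},
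\end{align*}
where the last step uses $\operatorname{Var}U=n/12$. For $n\ge900$, the difference is at least $n/360$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
Theorem~\ref{thm:two} gives $L_n\ge\varepsilon_0\Delta\kappa$ for all $n\ge2$ and either sign of $\lambda$. Theorem~\ref{thm:linear} gives $L_n\ge n\Delta\kappa/180$ for $\lambda\le0$ and $n\ge900$. Both lower bounds follow with $\varepsilon=\min\{\varepsilon_0/900,\,1/180\}$.

For $\lambda>0$, Proposition~\ref{pro:axioms} and Theorem~\ref{thm:upper} give
\[
L_n\le\kappa\min\{2(p-\lambda),\,4(q-p)\}\le4\Delta\kappa .
\]

For $\lambda\le0$, use the mechanism \eqref{eq:HVY}. It is continuous, and P1--P5 can be read off the formula. By \eqref{eq:ration}, $\phi_i$ is convex in $d_i$ on each side of zero. It is nonnegative and vanishes at zero, so it is convex, as was shown in \cite{HVY}. Lemma~\ref{lem:DGF} gives an equilibrium for every $F$.

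By P2, the contract $0$ guarantees $u_i\ge0$, and the contract $k_i$ guarantees $u_i\ge\E w_i-(1-\gamma)k_i$. Weighting these two bounds by $1-\gamma$ and $\gamma$ shows that, at any equilibrium,
\[
u_i\ge\gamma\,\E w_i-\gamma(1-\gamma)\kappa .
\]
Since $W\le\gamma\,\E w$ everywhere, the loss is at most $(q-\lambda)\gamma(1-\gamma)n\kappa\le n\Delta\kappa$. \hfill$\blacksquare$

\end{document}
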